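# Optimal Transport is Computationally Intractable Even When Diffusion is Easy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative model moves Gaussian noise onto a data distribution. Diffusion models follow one particular route. A large literature trains networks to follow the shortest route instead: the Brenier map, or its noisy counterpart, the Schrödinger bridge. Do these objects have small networks whenever the diffusion model does?

We show that they do not, if one-way functions exist. We construct a Gaussian mixture whose smoothed scores are computable in polynomial time, yet no polynomial-size network, *however it is trained*, explains 1% of the variance of its Brenier map. The same lower bound holds for the Schrödinger bridge with any fixed diffusivity. Between two distributions with easy scores, even the cost is out of reach. The optimal transport in $\mathbb R^d$ can move points by $d^{0.01}$ while every efficient transport moves them by $d^{0.49}$.

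## 1 Introduction

Diffusion models describe a distribution $p$ by its smoothed scores $\nabla\log p_\sigma$, where $p_\sigma=p*\mathcal N(0,\sigma^2I)$. Scores that are accurate in $L^2$ suffice to sample in polynomial time [CCL+23, BDDD24]. So a small score network gives a small circuit that carries the standard Gaussian $\gamma$ close to $p$.

Many maps carry $\gamma$ to $p$, and one of them is canonical. The *Brenier map* $T$ minimizes $\mathbb E\|T(Z)-Z\|^2$ [Bre91]. Its flow follows straight lines, so it can be integrated in one step. Between two data distributions, it defines a translation that needs no paired examples. Many methods therefore fit a network to $T$ or to the Schrödinger bridge [MTOL20, KLG+21, DTHD21, TFM+24].

All of these methods need a good small network to exist. This raises a question that comes before training: *if $p$ has an efficient diffusion model, does it have an efficient optimal transport?* Beigi, Etesami, Mahmoody and Najafi [BEMN25] ask more generally how to find transports of small or optimal cost in time polynomial in the dimension.

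A positive answer looks plausible. The Brenier map solves a convex problem. The bridge is the limit of a sequence of regression problems, the first of which is diffusion training [DTHD21]. In experiments the diffusion map comes so close to $T$ that the two were conjectured to be equal [KRCO23], and the counterexample to that conjecture [LS22] does not make either map harder to compute.

We show that **optimal transport can require superpolynomially larger networks than diffusion**. The obstacle is one of representation, so no amount of data or training time removes it.

**Precise statements.** We consider families of distributions indexed by an infinite set of dimensions $d$. The following definition is adapted from [GJP+24]. Our version asks for a uniform algorithm and for every polynomial accuracy.

**Definition 1.1 (Well-Modeled Distribution).** A distribution $p$ on $\mathbb R^d$ with polynomially bounded second moment is *well-modeled* if, for every constant $C$, some randomized $\mathrm{poly}(d)$-time algorithm $\hat v$ satisfies
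$$\mathbb E_{Y\sim p_\sigma}\|\hat v(Y,\sigma)-\nabla\log p_\sigma(Y)\|^2\le d^{-C}\qquad\text{for all }\sigma\in[d^{-C},d^C].$$

**Definition 1.2 (Optimal Plan).** For $\tau\ge0$, let $\pi_\tau$ be the coupling of $Z\sim\gamma$ and $X\sim p$ that minimizes
$$\tfrac12\mathbb E\|X-Z\|^2+\tau\, I(Z;X),$$
where $I$ is mutual information and the second term is absent if $\tau=0$.

The minimizer exists and is unique. For $\tau=0$ it is $X=T(Z)$. For $\tau>0$ it is the endpoint law of the Schrödinger bridge with diffusivity $\tau$ [Léo14].

Our lower bounds apply to randomized polynomial-size circuits, which read their inputs to $\mathrm{poly}(d)$ bits and may depend arbitrarily on $p$. This covers polynomial-size ReLU networks of any depth with weights up to $2^{\mathrm{poly}(d)}$. It also covers ODE and SDE solvers that call such networks polynomially often. Accordingly, one-way functions are taken to be secure against polynomial-size circuits. All bounds hold for sufficiently large $d$.

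**Theorem 1.3 (Brenier Map).** *Assume that one-way functions exist, and fix $\eta>0$. There is a well-modeled mixture of Gaussians $p$ on $\mathbb R^d$, with mean zero and total variance $(1+o(1))d$, such that every polynomial-size circuit $\mathcal A$ has*
$$\mathbb E_{Z\sim\gamma}\|\mathcal A(Z)-T(Z)\|^2\ge(1-\eta)d.$$

The constant map $0$ has error $(1+o(1))d$, so the bound is essentially as large as possible. Entropic regularization does not help.

**Theorem 1.4 (Schrödinger Bridge).** *For every fixed $\tau_0$, the distribution in Theorem 1.3 can be chosen so that the following holds for all $\tau\in[0,\tau_0]$. If $\mathcal A$ has polynomial size, then every joint law with $(Z,X)\sim\pi_\tau$ and $(Z,\hat X)\sim(Z,\mathcal A(Z))$ satisfies*
$$\mathbb E\|\hat X-X\|^2\ge(1-\eta)d.$$

These two theorems concern the optimal plan itself. One might settle for any transport of comparable cost. Between two data distributions, that is also impossible.

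**Theorem 1.5 (Transport Cost).** *Assume that one-way functions exist. There is an absolute constant $c>0$ such that, for every $\eta>0$, there are well-modeled $p,q$ on $\mathbb R^d$ with second moments at most $d^{1+\eta}$ for which:*

1. *$W_2(p,q)\le d^{\eta}$.*
2. *If $X\sim p$ and a polynomial-size circuit has $W_2(\mathrm{Law}(\mathcal A(X)),q)\le c\,W_2(p,q)$, then $\mathbb E\|\mathcal A(X)-X\|\ge d^{1/2-\eta}$.*

Discarding $X$ and drawing a fresh sample of $q$ costs at most $d^{1/2+\eta}$. On this instance, no efficient method does much better.

**Remark 1.6.** The distribution in Theorem 1.3 is also easy for autoregressive models and normalizing flows. Up to negligible total variation, it is generated by a coordinatewise map followed by one affine coupling layer.

## 2 Related Work

Peyré [Pey25] surveys the relationship between diffusion and optimal transport. We describe the work that bears on complexity.

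**Estimation and Approximation.** Estimating a smooth Brenier map from samples suffers from the curse of dimensionality [HR21]. Better rates hold if the potential is assumed to lie in a small function class [DNP25]. Network approximations of Schrödinger potentials have been studied for low-dimensional data [PPY26]. Sample lower bounds do not prevent a small network from existing. To our knowledge, no superpolynomial lower bound on general networks was known for the Brenier map or the bridge of a distribution with easy scores.

**Algorithmic Transport.** Computing the transport cost is #P-hard even for very simple marginals [TSK23, TSKN23], but those reductions need exponentially small error. Beigi et al. [BEMN25] transport a product measure to any sequentially samplable target in polynomial time, at nearly the Knothe–Rosenblatt cost. Theorem 1.5 rules out a general algorithm that competes with the optimal cost.

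**Hardness for Diffusion Models.** Montanari and Vu [MV25] study distributions that are easy to sample but conjecturally hard to denoise. Closest in technique is the work of Gupta, Jalal, Parulekar, Price and Xun [GJP+24], who prove that posterior sampling is hard for a distribution with easy scores. We use their device of pairing a seed that is readable at low noise with a function of the seed that is invisible at high noise. The parity encoding in Section 4 is a binomial version of their discretized Gaussian. In posterior sampling, the reduction can supply a cryptographic challenge as the measurement. In Theorem 1.3 the input is pure noise, and we must show that optimality itself forces the map to solve a hard problem.

## 3 Proof Overview – Brenier Map and Schrödinger Bridge

This section states the three lemmas behind Theorems 1.3 and 1.4. Complete proofs are in the appendices.

**An initial attempt.** Optimal transport maximizes $\mathbb E\langle Z,X\rangle$. If $p$ is supported on a pseudorandom code, then $T(z)$ should be a codeword unusually correlated with $z$, which is hard to find. But denoising such a distribution requires a similar search, so this gives no separation.

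We therefore store the codeword in the *variances* of $N$ coordinates, and store its short seed in a few *means* of size $R$. Transport and noise rank these two parts in opposite orders. Ignoring factors of the seed length:

| | Effect on $\langle Z,X\rangle$ | Noise level that hides it |
|---|---|---|
| Seed, stored in means | $R$ | $R$ |
| Codeword, stored in variances | $N^{1/2}$ | $N^{1/4}$ |

Take $N^{1/4}\ll R\ll N^{1/2}$. A denoiser can then read the seed whenever the codeword matters. The optimal transport chooses the codeword first, and lets the seed follow.

### 3.1 Lower Bound Instance

**Definition 3.1 (Seeded Mixture).** Let $N,R\le\mathrm{poly}(n)$ and $d=n+N$. Let $b:\{\pm1\}^n\to\{0,1\}^N$ be computable in polynomial time. Let $\nu_0,\nu_1$ be explicit mixtures of $\mathrm{poly}(n)$ univariate Gaussians or atoms, with means in $[-R,R]$ and variances at most $\mathrm{poly}(n)$. Define
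$$p^s=\mathcal N(Rs,I_n)\otimes\bigotimes_{j=1}^N\nu_{b_j(s)},\qquad p=2^{-n}\sum_s p^s.$$
We write $x=(x^{\rm seed},x^{\rm pay})$ for the first $n$ and last $N$ coordinates, and call the latter the *payload*.

Fix a large constant $K$ that is a power of two. We need two ingredients, both constructed in Appendix A.

The first is a pseudorandom generator $G:\{\pm1\}^n\to\{0,1\}^{20n}$. Its output law $P$ satisfies $2^{-n}\le P(u)\le2^{-n/2}$ on its support.

The second is a code that assigns to each $u\in\{0,1\}^{20n}$ a word $e(u)\in\{0,1\}^N$ with exactly $N/K$ ones. Here $N=Q^{12}$ with $Q=\Theta(n^2)$. The centered words $c_j(u)=(Ke_j(u)-1)/\sqrt{K-1}$ satisfy
$$\sum_jc_j(u)=0,\qquad\|c(u)\|^2=N,\qquad 0\le\langle c(u),c(u')\rangle\le N/n\quad(u\ne u').\tag{1}$$

**Definition 3.2 (Lower Bound Distribution).** Let $p$ be the seeded mixture with $R=N^{1/3}$, $b(s)=e(G(s))$ and $\nu_i=\mathcal N(0,\omega_i^2)$, where $\omega_0^2=1/K$ and $\omega_1^2=K-1+1/K$.

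Each component is a Gaussian $\mathcal N(m_s,\Sigma_s)$ with diagonal covariance. The mixture has mean zero and total variance $n(R^2+1)+N=(1+o(1))d$. Replacing $b(s)$ by $b(\operatorname{sign}x^{\rm seed})$ changes it negligibly, which gives Remark 1.6.

### 3.2 The Scores are Easy

For densities $f,g$, let $\mathrm{TD}(f,g)=\int(f-g)^2/(f+g)$. Write $\nu_{i,\sigma}=\nu_i*\mathcal N(0,\sigma^2)$.

**Lemma 3.3.** *Let $\sigma_0=R/(2\sqrt n)\ge1$. A seeded mixture is well-modeled if $N\cdot\mathrm{TD}(\nu_{0,\sigma_0},\nu_{1,\sigma_0})\le1$. In particular, the distribution of Definition 3.2 is well-modeled.*

The algorithm draws candidate seeds using only the seed coordinates, and reweights them by the likelihood of the payload. Below $\sigma_0$, every candidate is the true seed with high probability. Above $\sigma_0$, the weights have bounded second moment.

### 3.3 Optimal Transport Finds a Good Codeword

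The optimal plan from $\gamma$ to the single component $p^s$ has kernel $\mathcal N(m_s+A_sz,\tau A_s)$, where
$$A_s=\left(\Sigma_s+\tfrac{\tau^2}{4}I\right)^{1/2}-\tfrac\tau2I,\qquad A_s^2+\tau A_s=\Sigma_s,\qquad 0\prec A_s\preceq\sqrt K I.$$
On payload coordinate $j$, the diagonal entry of $A_s$ is $\bar a+\Delta\,c_j(G(s))$. Here $\bar a$ is a constant and
$$\Delta=\frac{\sqrt{K-1}}K\left(\sqrt{\omega_1^2+\tfrac{\tau^2}4}-\sqrt{\omega_0^2+\tfrac{\tau^2}4}\right)\ge\frac{\sqrt{K-1}}K\left(\omega_1-\omega_0-\frac{\tau_0}2\right).$$
The right side tends to $1$ as $K\to\infty$. We may assume $\eta<1$, and we choose $K$ so that $\Delta^2\ge1-\eta/2$ for all $\tau\le\tau_0$. Implied constants may depend on $K$ and $\tau_0$.

The gain from sending $z$ to a component with codeword $u$ turns out to be proportional to
$$F_u(z)=\frac1{\sqrt{2N}}\sum_{j=1}^Nc_j(u)\left((z_j^{\rm pay})^2-1\right).$$
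Under $\gamma$, these behave like independent standard Gaussians. A codeword that must be chosen with probability $P(u)$ can therefore hope for a value near
$$\theta_u=\sqrt{2\ln(1/P(u))}\in[0.8\sqrt n,\,1.2\sqrt n].$$
Call $u\in\operatorname{supp}P$ *$C$-good for $z$* if $F_u(z)\ge\theta_u-C\ln n/\sqrt n$.

**Lemma 3.4.** *Let $(Z,X)\sim\pi_\tau$. Draw $S$ from the posterior of the seed given $X$, using fresh randomness, and put $U=G(S)$. Then:*

(a) $\mathbb E\,\big\|\mathbb E[X\mid Z,S]-m_S-A_SZ\big\|^2=O(n)$.

(b) $\Pr[U\text{ is not }C\text{-good for }Z]=O(1/C)$, *uniformly in $C>0$.*

### 3.4 Good Codewords are Unpredictable

Say that $r\in\mathbb R^N$ *hits* $u$ if $\langle r,c(u)\rangle>n^{-1/4}\|r\|\sqrt N$.

**Lemma 3.5.** *Fix a constant $C$ and a polynomial-size circuit $r$. For $Z\sim\gamma$, the probability that $r(Z)$ hits some $u$ that is $C$-good for $Z$ is negligible.*

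The proof plants a challenge $u$ by slightly changing the variances of $Z$. A truly random $u$ has too much entropy to be hit after planting, so a pseudorandom $u$ is not hit either. For good codewords, passing from the planted law back to $\gamma$ costs only a polynomial factor. This is why Lemma 3.4 needs precision $\ln n/\sqrt n$.

### 3.5 Putting it all Together

Let $\odot$ be the coordinatewise product, and consider the test vector $\xi=(0,\,c(U)\odot Z^{\rm pay})$, of length about $\sqrt N$. Lemma 3.4(a) gives $\mathbb E\langle\xi,X\rangle\approx\Delta N$. Lemmas 3.4(b) and 3.5 give $\mathbb E\langle\xi,\hat X\rangle\le o(N)$ for an efficient prediction $\hat X$. Hence the squared error is at least about $\Delta^2N$.

## 4 Proof Overview – Transport Cost

For Theorem 1.5 we use two seeded mixtures, whose payloads contain many copies of $f_0(s)$ and of $f_1(s)$ respectively. The functions $f_0,f_1$ have almost the same output law. The optimal plan can therefore change the seed and leave these copies in place.

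We choose the functions so that, given $s$, it is hard to find $s'$ with $f_1(s')=f_0(s)$. An efficient transport must then rewrite every copy.

To make the gap as large as possible, the payload should vanish at a low noise level. We store each bit as the parity of a $\mathrm{Binomial}(n,1/2)$ variable. Changing the bit costs distance $1$, but noise of size $\sqrt n$ hides it up to exponentially small error. So the number of copies can be any polynomial in $n$ while $R$ stays at $2n$.

## 5 Conclusion and Future Work

A small diffusion model does not imply a small Brenier map or Schrödinger bridge. Asking a generative model to transport optimally can increase its size by more than any polynomial. Guarantees for such methods need assumptions on the data beyond those that suffice for diffusion.

Our instances have many well-separated modes, and we do not know whether the Brenier map to an explicit, well-conditioned log-concave distribution can be hard. Our lower bound on cost also uses a non-Gaussian source, and says nothing about the approximation ratio achievable from $\gamma$.

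## A Lower Bound Instance

Throughout, $n$ is sufficiently large. The published results we use are stated in Appendix G.

**The generator.** Let $n$ be even. By Fact G.1 there is a pseudorandom generator $G_0$ from $n/2$ bits to $20n-n/2$ bits. Identifying signs with bits, put $G(s',s'')=(s',G_0(s''))$, where $s',s''$ are the two halves of the seed. This is pseudorandom, and each of its outputs has between $1$ and $2^{n/2}$ preimages.

**The code.** Let $Q$ be the power of two with $20n^2\le Q<40n^2$, and fix an explicit set $\Omega\subset\mathbb F_Q$ of size $Q/K$. View $u$ as the $0/1$ coefficients of a polynomial $u(\cdot)$ over $\mathbb F_Q$ of degree less than $20n$. For each $(x,y,y')\in\mathbb F_Q^3$, take the bit
$$\mathbf 1\{y\,u(x)+y'\in\Omega\}$$
and repeat it in a block of $Q^9$ coordinates. This defines $e(u)$, of length $N=Q^{12}$.

Averaging over $y'$ shows that exactly a $1/K$ fraction of the bits are ones. This gives the first two parts of (1). For $u\ne u'$, fix $x$ and take $(y,y')$ uniform. The two bits are independent if $u(x)\ne u'(x)$, and equal otherwise. The second case occurs for at most $20n\le Q/n$ values of $x$, which gives the third part.

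**Lemma A.1.** *Let $Z\sim\gamma$ and $\Lambda(\lambda)=\ln\mathbb Ee^{\lambda F_u(Z)}$, which does not depend on $u$.*

(a) *If $|\lambda|\le4\sqrt n$, then $0\le\Lambda(\lambda)\le\lambda^2/2+1$.*

(b) *For any weights $|\beta_j(s)|=O(1)$, we have $\mathbb E\max_s\big|\sum_j\beta_j(s)((Z^{\rm pay}_j)^2-1)\big|=O(\sqrt{nN})$.*

*Proof.* For a standard Gaussian $g$ and $|t|\le1/4$,
$$0\le\ln\mathbb Ee^{t(g^2-1)}=-t-\tfrac12\ln(1-2t)\le t^2+4|t|^3.$$
For (a), take $t_j=\lambda c_j(u)/\sqrt{2N}$. Then $\sum t_j^2=\lambda^2/2$ and $\sum|t_j|^3=O(n^{3/2}/\sqrt N)=o(1)$.

For (b), sum the moment generating functions over the $2^n$ seeds and both signs. By Jensen's inequality, the expected maximum is $O(n/t+tN)$ for small $t>0$. Take $t=\sqrt{n/N}$. ∎

## B Seeded Mixtures are Well-Modeled

Fix $\sigma$ and let $\bar\nu=(\nu_{0,\sigma}+\nu_{1,\sigma})/2$. Define
$$v_s(y)=\nabla\log p^s_\sigma(y),\qquad L_s(y)=\prod_{j=1}^N\frac{\nu_{b_j(s),\sigma}(y^{\rm pay}_j)}{\bar\nu(y_j^{\rm pay})}.$$
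Both can be evaluated in polynomial time given $s$. The posterior of the seed given only $y^{\rm seed}$ is the product distribution
$$\rho_y(s)\propto\exp\big(R\langle s,y^{\rm seed}\rangle/(1+\sigma^2)\big).$$

> **Algorithm 1: Score estimation**
> 1. Draw $S_1,\dots,S_M$ independently from $\rho_y$.
> 2. Return $\hat v=\sum_iL_{S_i}(y)\,v_{S_i}(y)\big/\sum_iL_{S_i}(y)$.

*Proof of Lemma 3.3.* Let $S$ be a uniform seed and $Y\sim p^S_\sigma$. The true score is
$$v(y)=\mathbb E[v_S(y)\mid Y=y]=\frac{\mathbb E_{\rho_y}[L_sv_s]}{\mu(y)},\qquad\mu(y)=\mathbb E_{\rho_y}L_s.$$
Each coordinate of $p_\sigma^s$ is a mixture of Gaussians with means in $[-R,R]$ and variances at least $\sigma^2$. So every $v_s(y)$ has norm at most
$$B(y)=(\|y\|+R\sqrt d)/\sigma^2.$$
The same bound holds for the convex combinations $v$ and $\hat v$. For $\sigma\in[d^{-C},d^C]$, the quantity $\bar B=(\mathbb EB(Y)^4)^{1/2}$ is at most $\mathrm{poly}(d)$.

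*Small noise: $\sigma\le\sigma_0$.* Here $1+\sigma^2\le R^2/(2n)$. So $\hat s=\operatorname{sign}Y^{\rm seed}$ differs from $S$ with probability at most $ne^{-n}$. The same holds for each $S_i$, since $(Y^{\rm seed},S_i)$ has the law of $(Y^{\rm seed},S)$.

If all the $S_i$ equal $\hat s$, then $\hat v=v_{\hat s}$. Also $\mathbb E\|v-v_{\hat s}\|^2\le\mathbb E\|v_S-v_{\hat s}\|^2$ by Jensen's inequality. Cauchy–Schwarz now gives
$$\mathbb E\|\hat v-v\|^2\le16\bar B\sqrt{Mne^{-n}}.\tag{2}$$

*Large noise: $\sigma\ge\sigma_0$.* Since $\mathrm{TD}$ is an $f$-divergence, further smoothing cannot increase it. Hence for every $s$,
$$\mathbb E_{\bar\nu^{\otimes N}}L_s^2=\left(1+\tfrac12\mathrm{TD}(\nu_{0,\sigma},\nu_{1,\sigma})\right)^N\le2.$$
We follow the standard analysis of importance sampling [APSS17]. Fix $y$, and let $\hat\mu=\frac1M\sum_iL_{S_i}$. Then
$$\hat v-v=\hat v\,\frac{\mu-\hat\mu}\mu+\frac1\mu\Big(\frac1M\sum_iL_{S_i}v_{S_i}-\mathbb E_{\rho_y}[L_sv_s]\Big).$$
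Each term has root mean square at most $B\zeta$, where $\zeta(y)=\sqrt{\mathbb E_{\rho_y}L_s^2/M}\,/\mu$. The mean squared error given $y$ is therefore at most $4B^2\min(1,\zeta)^2$.

Given $Y^{\rm seed}$, the payload has density $\mu$ with respect to $\bar\nu^{\otimes N}$. This cancels the denominator of $\zeta$, so $\mathbb E\zeta(Y)\le\sqrt{2/M}$. Using Cauchy–Schwarz and $\min(1,\zeta)^4\le\zeta$,
$$\mathbb E\|\hat v-v\|^2\le4\bar B\,(2/M)^{1/4}.\tag{3}$$
A suitable $M=\mathrm{poly}(d)$ makes (3) less than $d^{-C}/2$. Then (2) is negligible, because $d\le\mathrm{poly}(n)$.

*The instance of Definition 3.2.* Let $f,g$ be centered Gaussian densities with standard deviations $t_0,t_1$. Then
$$\mathrm{TD}(f,g)\le2\int(\sqrt f-\sqrt g)^2=4\Big(1-\sqrt{\tfrac{2t_0t_1}{t_0^2+t_1^2}}\Big)\le\frac{4(t_0-t_1)^2}{t_0^2+t_1^2}.$$
With $t_i^2=\sigma_0^2+\omega_i^2$, this is $O(\sigma_0^{-4})$. Finally, $N\sigma_0^{-4}=16n^2N^{-1/3}=o(1)$. ∎

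## C Optimal Transport Finds a Good Codeword

### C.1 The assignment problem

Let $V_F$ be the supremum of $\mathbb EF_U(Z)$ over couplings of $Z\sim\gamma$ and $U\sim P$. In this subsection, $u$ ranges over the support of $P$.

**Lemma C.1.** *Every such coupling has $\mathbb E(F_U(Z)-\theta_U)_+=O(1/\sqrt n)$.*

*Proof.* By Lemma A.1(a),
$$\mathbb Ee^{\theta_U(F_U-\theta_U)}\le\sum_ue^{-\theta_u^2+\Lambda(\theta_u)}\le e\sum_uP(u)=e.$$
Now use $x_+\le e^x$ and $\theta_U\ge0.8\sqrt n$. ∎

**Lemma C.2.** $V_F\ge\mathbb E_{U\sim P}\,\theta_U-O(\ln n/\sqrt n)$.

*Proof.* Kantorovich duality gives
$$V_F=\inf_\psi\Big\{\mathbb E\max_u(F_u(Z)-\psi_u)+\sum_uP(u)\psi_u\Big\}.\tag{4}$$

*Passing to Gaussians.* For each of the $Q^3$ blocks, let $w_i$ be the sum of $(Z_j^{\rm pay})^2-1$ over the block, divided by $\sqrt{2Q^9}$. By (1), we have $F_u=\langle\bar c(u),w\rangle$ for unit vectors $\bar c(u)\in\mathbb R^{Q^3}$ whose pairwise inner products are at most $1/n$.

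Apply Fact G.4 to each block. This couples $w$ with a standard Gaussian vector $g$ so that $\mathbb E\|w-g\|\le Q^3\cdot O(Q^{-9/2})=O(1/n)$. Replacing $F_u$ by $\langle\bar c(u),g\rangle$ therefore changes (4) by $O(1/n)$.

*Passing to independent Gaussians.* Let the $\Gamma_u$ be independent standard Gaussians. The increments of $\langle\bar c(u),g\rangle$ have variance at least $2(1-1/n)$. By Fact G.5, replacing this process by $\sqrt{1-1/n}\,\Gamma_u$ cannot increase the expected maximum, for any $\psi$. Bounding the maximum below by its value at $U$, we get
$$V_F\ge\sqrt{1-1/n}\;\mathbb E\Gamma_U-O(1/n)\tag{5}$$
for every $U\sim P$ coupled with $\Gamma$.

*Choosing $U$.* We use an exponential race, as in [LE18]. Let $\Phi$ be the Gaussian distribution function. The variables $E_u=-\ln\Phi(\Gamma_u)$ are independent standard exponentials. Hence $U=\arg\min_uE_u/P(u)$ has law $P$, and $E_U/P(U)$ is a standard exponential.

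Put $x_u=\theta_u-2\ln n/\theta_u$. Since $1-\Phi(x)\ge e^{-x^2/2}/(6x)$ for $x\ge1$,
$$1-\Phi(x_u)\ge\Omega(n^{3/2})P(u)\ge nP(u).$$
If $\Gamma_U<x_U$, then $E_U\ge1-\Phi(\Gamma_U)\ge nP(U)$, which has probability $e^{-n}$. There are at most $2^n$ indices, so $\mathbb E\max_u\Gamma_u^2=O(n)$. By Cauchy–Schwarz,
$$\mathbb E\Gamma_U\ge\mathbb Ex_U-O(\sqrt n\,e^{-n/2}).$$
Substituting into (5) proves the lemma. ∎

### C.2 From the optimal plan to the assignment problem

*Proof of Lemma 3.4.* Call a triple $(Z,S,X)$ *admissible* if $Z\sim\gamma$, $S$ is uniform, and $X\sim p^S$ given $S$. Define
$$J=\mathbb E\langle Z,X\rangle-\tau I(Z;X,S).$$
We always have $I(Z;X,S)\ge I(Z;X)$, with equality for the triple in the lemma. By the definition of $\pi_\tau$, that triple maximizes $J$ among admissible triples.

*Decomposing $J$.* Write $\|x\|_s^2=x^\top A_s^{-1}x$ and $H_s(z)=\langle m_s,z\rangle+\frac12z^\top A_sz$. Expanding the squares shows that
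$$\langle z,x\rangle=H_s(z)+\tfrac12\|x-m_s\|_s^2-\tfrac12\|x-m_s-A_sz\|_s^2.\tag{6}$$
For $\tau>0$, let $k_s(\cdot\mid z)$ be the density of $\mathcal N(m_s+A_sz,\tau A_s)$. Define
$$D=\begin{cases}\frac12\mathbb E\|X-m_S-A_SZ\|_S^2&\text{if }\tau=0,\\[2pt]\tau\,\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X\mid Z,S)\,\|\,k_S(\cdot\mid Z)\big)&\text{if }\tau>0.\end{cases}$$
We claim that, for a constant $J_0$ common to all admissible triples,
$$J=J_0+\mathbb EH_S(Z)-\tau I(Z;S)-D.\tag{7}$$
For $\tau=0$ this follows from (6), since the law of $(S,X)$ is fixed. For $\tau>0$, the chain rule gives
$$\tau I(Z;X,S)=\tau I(Z;S)+D+\tau\mathbb E\ln k_S(X\mid Z)-\tau\mathbb E\ln p^S(X).$$
The last two terms sum to a constant minus $\frac12\mathbb E\|X-m_S-A_SZ\|_S^2$. In $J$, this cancels the last term of (6), proving (7).

*A competing triple.* Let $V_H$ be the supremum of $\mathbb EH_S(Z)$ over couplings of $\gamma$ with a uniform seed, and take any such coupling. Apply Fact G.3 conditionally on $S$. This gives $Z'\sim\gamma$, independent of $S$, with
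$$\mathbb E\|Z-Z'\|^2\le2I(Z;S)\le2n.$$
Set $X=m_S+A_SZ'+(\tau A_S)^{1/2}W$ for a fresh standard Gaussian $W$. The triple $(Z,S,X)$ is admissible because $A_s^2+\tau A_s=\Sigma_s$. It has
$$D\le\tfrac12\mathbb E\|A_S(Z'-Z)\|_S^2=O(n),$$
where for $\tau>0$ we use convexity of KL divergence. By (7), the maximum of $J$ is at least $J_0+V_H-O(n)$.

The optimal triple has $\mathbb EH_S(Z)\le V_H$, and the last two terms of (7) are nonpositive. It therefore satisfies
$$D=O(n),\qquad\mathbb EH_S(Z)\ge V_H-O(n).\tag{8}$$

*Part (a).* We have $D\ge\frac12\mathbb E\|\mathbb E[X\mid Z,S]-m_S-A_SZ\|_S^2$. This is Jensen's inequality for $\tau=0$, and the second part of Fact G.3 for $\tau>0$. Since $A_s\preceq\sqrt KI$, part (a) follows from (8).

*Part (b).* Since $\sum_jc_j(u)=0$,
$$H_s(z)=H_*(z)+R\langle s,z^{\rm seed}\rangle+\Delta\sqrt{N/2}\,F_{G(s)}(z),$$
where $H_*$ does not depend on $s$. Under any coupling, the middle term has expectation at most $Rn$ in absolute value. Every coupling of $Z$ with $U\sim P$ extends to a uniform seed with $G(S)=U$. So (8) and Lemma C.2 give
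$$\mathbb EF_U(Z)\ge V_F-O(Rn/\sqrt N)\ge\mathbb E\theta_U-O(\ln n/\sqrt n),$$
using $Rn/\sqrt N=n/Q^2=O(n^{-3})$. Combining this with Lemma C.1 yields $\mathbb E(\theta_U-F_U)_+=O(\ln n/\sqrt n)$. Markov's inequality proves (b). ∎

## D Good Codewords are Unpredictable

The proof compares a planted model with an unplanted one, as in [AC08]. It guesses the log-probability of the challenge, as in [IL90].

*Proof of Lemma 3.5.* We first bound the number $h$ of strings that one vector can hit. Sum their codewords and take the inner product with that vector. By Cauchy–Schwarz and (1), $h^2n^{-1/2}\le h+h^2/n$. Hence $h\le2\sqrt n$.

For an integer $1\le\lambda\le2\sqrt n$, let $\gamma_{u,\lambda}$ have density $\ell_{u,\lambda}=e^{\lambda F_u-\Lambda(\lambda)}$ with respect to $\gamma$. This is a centered product Gaussian with payload variances $(1-2\lambda c_j(u)/\sqrt{2N})^{-1}$, so it can be sampled efficiently given $u$.

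Consider the following polynomial-size test. On input $u$, choose $\lambda$ uniformly, draw $Z\sim\gamma_{u,\lambda}$, and accept if $r(Z)$ hits $u$.

*Uniform input.* Lemma A.1(a) gives $\mathbb E_\gamma\ell_{u,\lambda}^2\le e^{\Lambda(2\lambda)}\le e^{8n+1}$. If $Z\sim\gamma$ is independent of a uniform $u$, a hit has probability at most $2\sqrt n\,2^{-20n}$. By Cauchy–Schwarz, the test accepts with probability at most
$$\big(e^{8n+1}\cdot2\sqrt n\,2^{-20n}\big)^{1/2}=e^{-\Omega(n)}.$$

*Pseudorandom input.* On $u\sim P$, the acceptance probability is at least
$$\frac1{2\sqrt n}\,\mathbb E_{Z\sim\gamma}\sum_{u,\lambda}P(u)\,\ell_{u,\lambda}(Z)\,\mathbf 1\{r(Z)\text{ hits }u\}.$$
If $u$ is $C$-good for $z$, then $\lambda=\lceil\theta_u\rceil$ gives
$$\ln\big(P(u)\ell_{u,\lambda}(z)\big)\ge-\frac{\theta_u^2}2+\lambda\theta_u-2C\ln n-\frac{\lambda^2}2-1\ge-2-2C\ln n.$$
So if the event in the lemma has probability $\varepsilon$, the test accepts with probability at least $\varepsilon/(2e^2n^{2C+1/2})$. Since $G$ is pseudorandom, $\varepsilon$ is negligible. ∎

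## E Putting it all Together

*Proof of Theorems 1.3 and 1.4.* Take $p$ from Definition 3.2, which is well-modeled by Lemma 3.3. Theorem 1.3 is the case $\tau=0$ of Theorem 1.4, so fix a joint law of $(Z,X,\hat X)$ as in the latter. We may assume $\mathbb E\|\hat X\|^2\le9d$, since otherwise the triangle inequality gives the result.

Draw $S$ and $U$ as in Lemma 3.4, and let $\xi=(0,\,c(U)\odot Z^{\rm pay})$.

*The true output.* Lemma A.1(b) and (1) give
$$\mathbb E\|\xi\|^2=N+O(\sqrt{nN}),\qquad\mathbb E\langle\xi,A_SZ\rangle=\Delta N+O(\sqrt{nN}).$$
The vector $\xi$ is a function of $(Z,S)$ and is orthogonal to $m_S$. By Lemma 3.4(a) and Cauchy–Schwarz,
$$\mathbb E\langle\xi,X\rangle=\Delta N+O(\sqrt{nN}).\tag{9}$$

*The prediction.* Let $r=Z^{\rm pay}\odot\hat X^{\rm pay}$, so that $\langle\xi,\hat X\rangle=\langle r,c(U)\rangle$. Let $\mathcal E$ be the event that $r$ hits $U$.

On $\mathcal E$, either $U$ is not $C$-good, or $r$ hits some $C$-good string. The probability of the second event depends only on the law of $(Z,\hat X)$, so Lemma 3.5 applies to it. Together with Lemma 3.4(b), this gives $\Pr[\mathcal E]\le O(1/C)+o(1)$ for every constant $C$. Thus $\Pr[\mathcal E]=o(1)$.

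Outside $\mathcal E$, we have $\langle\xi,\hat X\rangle\le n^{-1/4}\sqrt N\|Z\|_\infty\|\hat X\|$, and $\mathbb E\|Z\|_\infty^2=O(\ln n)$. On $\mathcal E$, we use $\|\xi\|\le\sqrt K\|Z\|$ and Hölder's inequality with exponents $4,2,4$. Altogether,
$$\mathbb E\langle\xi,\hat X\rangle\le O\big(Nn^{-1/4}\sqrt{\ln n}\big)+O\big(N\Pr[\mathcal E]^{1/4}\big)=o(N).\tag{10}$$

Subtract (10) from (9) and apply Cauchy–Schwarz:
$$\mathbb E\|X-\hat X\|^2\ge\frac{(\Delta N-o(N))^2}{\mathbb E\|\xi\|^2}=(\Delta^2-o(1))d\ge(1-\eta)d.\qquad∎$$

## F Transport Cost

**Lemma F.1.** *If one-way functions exist, there are polynomial-time functions $f_0,f_1:\{0,1\}^n\to\{0,1\}^n$, for infinitely many $n$, such that for uniform $S$:*

(a) *The laws of $f_0(S)$ and $f_1(S)$ have negligible total variation distance.*

(b) *Every polynomial-size circuit, given $S$, finds $s'$ with $f_1(s')=f_0(S)$ with only negligible probability.*

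*Proof.* Let $h_\kappa$ be the family from Fact G.2, on $t$ input bits. A seed is $s=(\kappa,a,r)$ with $a,r\in\mathbb F_2^{t-1}$, so $n=\mathrm{poly}(t)$. For $\beta\in\{0,1\}$, put
$$w=(r,\langle a,r\rangle+\beta),\qquad f_\beta(s)=(\kappa,a,h_\kappa(w)),$$
and pad the output to $n$ bits.

If $\beta$ is uniform, then $\kappa,a,w$ are independent and uniform, and $\beta=\langle(a,1),w\rangle$. The maps $w\mapsto\langle(a,1),w\rangle$ form a universal hash family. By Fact G.6, applied for each $\kappa$, the pair $(f_\beta(S),\beta)$ is $2^{-\Omega(t)}$-close to one in which $\beta$ is independent. This proves (a).

For (b), suppose we are given a challenge $(\kappa,w)$, and draw $a$ uniformly. With probability $1/2$ we have $\langle(a,1),w\rangle=0$. Conditioned on this, $s=(\kappa,a,w_{1..t-1})$ is uniform. Any $s'$ with $f_1(s')=f_0(s)$ yields $w'$ with $h_\kappa(w')=h_\kappa(w)$ and $\langle(a,1),w'\rangle=1$. Thus $w'\ne w$, and Fact G.2 bounds the success probability. ∎

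*Proof of Theorem 1.5.* Apply Fact G.7 to the seed padded with zeros. This gives an encoding $\mathrm{Enc}$ of length $\ell=\Theta(n^4)$ that can be decoded from $\delta_0\ell$ errors. Let $k=n^{C}$ for a large integer $C$.

Let $\nu_i$ be $\mathrm{Binomial}(n,1/2)$ conditioned on having parity $i$, and let $R=2n$. Define $p$ and $q$ to be the seeded mixtures with
$$b(s)=\big(\mathrm{Enc}(s),\ f_\beta(s)\text{ repeated }k\text{ times}\big),$$
for $\beta=0$ and $\beta=1$ respectively. Then $d=n+\ell+kn$, and both second moments are $O(n^2d)$.

*Both are well-modeled.* Here $\sigma_0=\sqrt n$. Let $\phi$ be the standard Gaussian density and $\chi(x)=(\phi(x)-\phi(x-1))/2$. Expanding the $n$-fold convolution gives
$$\nu_{0,\sigma_0}-\nu_{1,\sigma_0}=2\chi^{*n}.$$
Since $\|\chi\|_1\le1/\sqrt{2\pi}<0.4$, we get $\mathrm{TD}(\nu_{0,\sigma_0},\nu_{1,\sigma_0})\le\|2\chi^{*n}\|_1\le2(0.4)^n$. Lemma 3.3 applies.

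*The optimal cost.* Flipping one of the $n$ underlying bits couples $\nu_0$ and $\nu_1$ at distance $1$. By Lemma F.1(a), we can couple the seeds so that $f_0(S)=f_1(S')$ except with negligible probability. Use the same Gaussian noise on the seed coordinates, and equal payload values wherever the bits agree.

When the outputs agree, the squared distance is at most $4R^2n+\ell\le2\ell$. It never exceeds $2\ell+kn$. Hence $W_2(p,q)\le2\sqrt\ell$.

*The efficient cost.* Set $c=\sqrt{\delta_0}/8$. Let $X\sim p$ have seed $S$, and let $\hat X=\mathcal A(X)$ satisfy the hypothesis. We can extend the probability space by a sample $X'\sim q$, with seed $S'$, such that $\mathbb E\|\hat X-X'\|^2\le4c^2\ell$.

With probability at least $3/4$, we have $\|\hat X-X'\|^2\le16c^2\ell$. On this event, at most $64c^2\ell=\delta_0\ell$ coordinates differ by $1/2$ or more. So rounding the $\mathrm{Enc}$ block of $\hat X$, taking parities, and decoding returns $S'$.

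Sampling $X$ from $S$, running $\mathcal A$, and decoding together form a polynomial-size circuit. By Lemma F.1(b), the probability that it returns $S'$ and $f_1(S')=f_0(S)$ is negligible.

Thus, with probability at least $1/2$, we have both $\|\hat X-X'\|\le4c\sqrt\ell$ and $f_1(S')\ne f_0(S)$. In that case $X$ and $X'$ have opposite parities in at least $k$ coordinates. Therefore
$$\mathbb E\|\hat X-X\|\ge\tfrac12\big(\sqrt k-4c\sqrt\ell\big)\ge\sqrt k/4.$$
Finally, $d=\Theta(n^{C+1})$. For $C$ large in terms of $\eta$, we have $2\sqrt\ell\le d^\eta$ and $\sqrt k/4\ge d^{1/2-\eta}$, and the second moments are at most $d^{1+\eta}$. ∎

## G Utility Results

**Precision.** Algorithm 1 and the reductions are written with real arithmetic and exact Gaussian samples. Carrying them out to sufficiently many $\mathrm{poly}(d)$ bits changes the relevant probabilities and mean squared errors negligibly, and we suppress these errors.

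**Fact G.1 ([HILL99]).** If one-way functions exist, then pseudorandom generators of any polynomial stretch exist.

**Fact G.2 ([NY89, Rom90, HHR+10]).** If one-way functions exist, there is a polynomial-time family $h_\kappa:\{0,1\}^t\to\{0,1\}^{\lfloor t/2\rfloor}$, with $\kappa\in\{0,1\}^{\mathrm{poly}(t)}$, that has the following property. Given uniform $\kappa$ and $w$, every polynomial-size circuit finds $w'\ne w$ with $h_\kappa(w')=h_\kappa(w)$ with only negligible probability.

**Fact G.3 ([Tal96]).** $W_2^2(\mu,\gamma)\le2\,\mathrm{KL}(\mu\|\gamma)$. Consequently, if $\mu$ has mean $m'$, then $\mathrm{KL}(\mu\|\mathcal N(m,\Sigma))\ge\frac12(m'-m)^\top\Sigma^{-1}(m'-m)$.

**Fact G.4 (Mean central limit theorem [Gol10]).** Let $Y_1,\dots,Y_k$ be i.i.d. with mean $0$ and variance $1$. The $W_1$ distance between $k^{-1/2}\sum_iY_i$ and $\mathcal N(0,1)$ is at most $\mathbb E|Y_1|^3/\sqrt k$.

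**Fact G.5 (Sudakov–Fernique [AT07]).** Let $Y,Y'$ be Gaussian vectors with equal means. If $\operatorname{Var}(Y_u-Y_{u'})\ge\operatorname{Var}(Y'_u-Y'_{u'})$ for all $u,u'$, then $\mathbb E\max_uY_u\ge\mathbb E\max_uY'_u$.

**Fact G.6 (Leftover hash lemma [DORS08]).** Let $w$ be uniform on $t$ bits, and let $y$ be a function of $w$ with at most $t/2$ bits. Let $g$ be drawn independently from a universal family with one output bit. Then $(g,y,g(w))$ is $2^{-t/4}$-close in total variation to $(g,y,\beta)$, where $\beta$ is an independent uniform bit.

**Fact G.7 ([Jus72]).** For some constant $\delta_0>0$, there are binary codes of constant rate that can be encoded, and decoded from a $\delta_0$ fraction of errors, in polynomial time.
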